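\documentclass[10pt,a4paper]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,mathrsfs}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\L}{\mathrm{L}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\divg}{div}

\title{Optimality conditions for viscous systems of conservation laws, with geometric parameter: a proof by commutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Court, Kunisch and Pfeiffer derived first-order optimality conditions for a viscous system of conservation laws whose terminal cost is evaluated on a movable point or hypersurface, kept away from the control region. Their proof transports the state equation to a reference configuration. A shorter proof, which does not transform the equation, is given here under the same assumptions: $\mathcal{C}^2$ flux, homogeneous Dirichlet conditions, and strong $\L^p$ solutions in dimension $d$, with $p>d$ and $p\geq 2$. The derivative of the state along the velocity field of the hypersurface solves the linearized system, with a commutator as right-hand side. This one identity shows that the terminal state is of class $\mathcal{C}^1$ near the hypersurface, and it yields the gradient of the cost with respect to the geometric parameter. The formula printed in the arXiv version of their paper needs two corrections: a sign, and a term due to the initial datum. The corrected statement is proved, and examples show that neither correction can be omitted.
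\end{abstract}

\noindent{\bf Keywords:} Viscous conservation laws, Optimality conditions, Shape derivative, Interior regularity.

\medskip
\noindent{\bf AMS subject classifications (2020): 49K20, 49Q12, 35K58, 35B65.}

\tableofcontents

\section{Introduction}

This article deals with the controlled system
\begin{equation}\label{state}
\left\{\begin{array}{rl}
\dot u-\kappa\Delta u+\divg(F(u))=B\xi & \text{in } \Omega\times(0,T),\\
u=0 & \text{on } \p\Omega\times(0,T),\\
u(\cdot,0)=u_0 & \text{in } \Omega,
\end{array}\right.
\end{equation}
where the control $\xi$ acts on a subset $\omega$ of $\Omega$. One maximizes the integral of $\phi(u(\cdot,T))$ over a hypersurface $\Gamma[\eta]$ lying away from $\omega$, minus a quadratic cost for the control. Both $\xi$ and the geometric parameter $\eta$ are optimized. The main result of Court, Kunisch and Pfeiffer \cite[Theorem~2]{CKP} is the Karush--Kuhn--Tucker system for this problem.\footnote{Numbered references to \cite{CKP}, and all comments on its formulas, concern the arXiv version of January 2018. We have not compared it with the journal version.}

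The obstacle is that the state space does not guarantee that $u(\cdot,T)$ is differentiable, so that the chain rule does not apply at once. In \cite{CKP} the equation is therefore pulled back by diffeomorphisms $X[\eta]$, which are obtained by solving a prescribed Jacobian equation. Transformed state, linearized and adjoint systems are introduced, the transformed state is shown to be differentiable in $\eta$, and a Hamiltonian containing determinants and cofactor matrices is differentiated. The same authors had treated switching times in a similar way \cite{CKP1,CKP2}. We know of no other proof of their theorem.

All these steps can be replaced by one application of the Leibniz rule. The solution of \eqref{state} does not depend on $\eta$. Let $w$ be the velocity field that moves $\Gamma[\eta]$, and apply $w\cdot\nabla$ to \eqref{state}. The control disappears, because $w=0$ on $\omega$. Thus $z=(w\cdot\nabla)u$ satisfies
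\[
\dot z-\kappa\Delta z+\divg(F'(u)z)=R,
\]
where $R$ is an explicit commutator lying in $\L^p$. It follows that $z(\cdot,T)$ is continuous, so that the chain rule applies after all. Testing the same equation with the adjoint state gives the optimality condition.

\paragraph{Link with shape sensitivity analysis.}
The ingredients are classical. Differentiating a parabolic equation is the usual way to obtain higher regularity \cite{LSU}. In the language of \cite{SZ}, $z$ is the material derivative of a state whose shape derivative is zero. The coexistence of a surface and a volume expression for a gradient is familiar in shape optimization \cite{LS}. The general methods of \cite{IKP,LS,LLN} start, like \cite{CKP}, from the pulled-back equation, whereas here the volume expression is deduced from the surface one. For the use of the inverse function theorem together with maximal regularity, see for instance \cite{BCF}. No result of \cite{CKP} is used in the proofs.

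\paragraph{Two corrections.}
As printed, the condition on $\eta$ in \cite[Theorem~2]{CKP} is false in general. One flux term, which vanishes in dimension~1, has the wrong sign. Moreover, the transformed initial datum $u_0\circ X[\eta]$ is treated as independent of $\eta$, and a term is missing when it is not. Theorem~\ref{thm} below is the statement of \cite{CKP} with these two corrections, and with no additional hypothesis.

\paragraph{Plan.}
Section~\ref{sec-pb} sets up the problem, and section~\ref{sec-opt} proves the optimality conditions, using a linear estimate established in the Appendix. Section~\ref{sec-disc} is not needed for the proof. It shows that the corrections are necessary, and it covers the variant in which the transformed initial datum is prescribed. Section~\ref{sec-conc} concludes.

\paragraph{Notation.}
We write $Q=\Omega\times(0,T)$ and $p'=p/(p-1)$, and use bold letters for spaces of vector- or matrix-valued functions. Repeated indices are summed from $1$ to $d$. The columns of $F$ are $F_1,\dots,F_d$, so that $\divg(F(u))=\p_j(F_j(u))$. We set $(\nabla w)_{ij}=\p_jw_i$.

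\section{The optimal control problem}\label{sec-pb}

\subsection{The state equation and its linearization}

Throughout, $\Omega\subset\R^d$ is a bounded domain with smooth boundary, $\omega\subset\Omega$ is measurable, $\kappa$ and $T$ are positive, and
\[
F\in\mathcal{C}^2(\R^k;\R^{k\times d}),\qquad d<p<\infty,\qquad p\geq2 .
\]
The function spaces are
\begin{align*}
\mathscr{U}&=\L^p(0,T;\WW^{2,p}(\Omega)\cap\WW^{1,p}_0(\Omega))\cap\W^{1,p}(0,T;\LL^p(\Omega)), &
\mathscr{F}&=\LL^p(Q),\\
\mathscr{V}&=\{v\in\mathscr{U}\mid v(0)=0\}, &
\mathscr{C}&=\LL^p(\omega\times(0,T)).
\end{align*}
The datum $u_0$ lies in the trace space $\mathscr{U}_0=\{v(0)\mid v\in\mathscr{U}\}$. The operator $B:\mathscr{C}\to\mathscr{F}$ is the extension by zero. We only use that it is linear and bounded, and that $B\xi$ vanishes outside $\omega$.

We rely on two classical facts.
\begin{itemize}
\item[(A)] The embeddings $\mathscr{U}\hookrightarrow\mathcal{C}([0,T];\WW^{1,p}(\Omega))\hookrightarrow\mathcal{C}(\overline Q)$ are continuous (\cite[Theorem~III.4.10.2]{Amann}, with $2-2/p\geq1$ and $p>d$). The embedding $\mathscr{U}\hookrightarrow\L^p(0,T;\WW^{1,p}(\Omega))$ is compact \cite[Corollary~4]{Simon}.
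\item[(B)] For $f\in\mathscr{F}$, the unique weak solution $v\in\L^2(0,T;\mathbf{H}^1_0(\Omega))\cap\mathcal{C}([0,T];\LL^2(\Omega))$ of the heat equation $\dot v-\kappa\Delta v=f$, $v(0)=0$, belongs to $\mathscr{V}$. Thus $\p_t-\kappa\Delta:\mathscr{V}\to\mathscr{F}$ is an isomorphism \cite[Theorem~IV.9.1]{LSU}.
\end{itemize}
In order to allow initial values in $\LL^p(\Omega)$, we introduce
\[
\mathscr{W}=\left\{v\in\L^p(0,T;\WW^{1,p}_0(\Omega))\cap\mathcal{C}([0,T];\LL^p(\Omega))\ \middle|\ \dot v-\kappa\Delta v\in\mathscr{F}\right\},
\]
with derivatives taken in the sense of distributions. If $v\in\mathscr{W}$, then the product $tv$ belongs to $\mathscr{W}$ and vanishes at $t=0$. Hence $tv\in\mathscr{V}$ by (B), and $v(T)$ is continuous on $\overline\Omega$ by (A).

The next result is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop-lin}
Let $A_1,\dots,A_d\in\L^\infty(0,T;\WW^{1,p}(\Omega))$ be fields of $k\times k$ matrices, and set $\M_Av=\dot v-\kappa\Delta v+\p_j(A_jv)$. Then $\M_A:\mathscr{V}\to\mathscr{F}$ is an isomorphism. Moreover, $\M_A$ maps $\mathscr{W}$ into $\mathscr{F}$, and there is a constant $C$ such that
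\begin{equation}\label{est}
\|v(T)\|_{\mathcal{C}(\overline\Omega)}\leq C\left(\|\M_Av\|_{\mathscr{F}}+\|v(0)\|_{\LL^p(\Omega)}\right)
\qquad\text{for all } v\in\mathscr{W}.
\end{equation}
\end{proposition}

By (A), this applies to $A_j=F_j'(u)$ for any $u\in\mathscr{U}$. We then write $\M$ for $\M_A$.

\subsection{Geometric parameter and optimal control problem}

Let $\mathcal{S}\subset\Omega$ be an open set disjoint from $\omega$. Let $\Gamma_0\subset\mathcal{S}$ be a compact smooth hypersurface, possibly with boundary, with surface measure $\d\Gamma_0$. When $d=1$ it is a point, carrying a unit mass. The parameter $\eta$ varies in an open set $\mathscr{G}$. We take $\mathscr{G}\subset\R$; for $\mathscr{G}\subset\R^m$ the results apply to each component of $\eta$.

We are given orientation-preserving $\mathcal{C}^1$-diffeomorphisms $X[\eta]$ of $\overline\Omega$ such that
\begin{equation}\label{hypX}
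X[\eta]=\Id\ \text{ on }\overline\Omega\setminus\mathcal{S},
\qquad
\eta\mapsto X[\eta]\ \text{ is of class $\mathcal{C}^1$ from $\mathscr{G}$ to }\WW^{2,\infty}(\Omega).
\end{equation}
We often omit $\eta$, and we set
\[
Y=X^{-1},\qquad \Gamma[\eta]=X(\Gamma_0),\qquad w=(\p_\eta X)\circ Y .
\]
Then $\Gamma[\eta]\subset\mathcal{S}\subset\Omega\setminus\overline\omega$, and $w\in\WW^{2,\infty}(\Omega)$ vanishes on $\omega\cup\p\Omega$.

\begin{remark}
The family $X$ is part of the data, since the formula to be proved is written in terms of it. In \cite{CKP}, where $\mathcal{S}$ is called $\mathcal{S}_0^{(\rho)}$, it extends a given deformation $X_{\mathcal{S}_0}[\eta]$, and it is required to satisfy a Jacobian equation besides \eqref{hypX}. Our proof covers every family satisfying \eqref{hypX}, so that this equation need not be solved. If only $X_{\mathcal{S}_0}$ is given, of class $\mathcal{C}^1$ with values in $\WW^{2,\infty}(\Omega)$ and with $X_{\mathcal{S}_0}[0]=\Id$ on $\Gamma_0$, one can take for $\eta$ near $0$
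\[
X[\eta]=\Id+\chi\,(X_{\mathcal{S}_0}[\eta]-X_{\mathcal{S}_0}[0]),
\qquad \chi\in\mathcal{C}_c^\infty(\mathcal{S}),\quad \chi=1\text{ near }\Gamma_0 .
\]
\end{remark}

Given $\phi\in\mathcal{C}^1(\R^k;\R)$, $\alpha\geq0$ and $c>0$, the problem is
\begin{equation}\label{pb}\tag{$\tilde{\mathcal{P}}$}
\left\{\begin{array}{l}
\displaystyle\max_{(\xi,\eta)\in\mathscr{C}\times\mathscr{G}}J(\xi,\eta):=-\frac\alpha2\int_0^T\!\!\int_\omega|\xi|^2\,\d x\,\d t+\int_{\Gamma_0}\phi\big(u(X[\eta](y),T)\big)\,\d\Gamma_0(y),\\[10pt]
\displaystyle\text{where $u\in\mathscr{U}$ solves \eqref{state}, and }\ G(\xi):=\int_0^T\!\!\int_\omega|\xi|^p\,\d x\,\d t-c\leq0 .
\end{array}\right.
\end{equation}
This is the problem of the same name in \cite{CKP}. There it is written for the unknown $\tilde u=u\circ X$, and the constraint \cite[(16)]{CKP} is system \eqref{state} composed with $X$. The control is unchanged, because $X=\Id$ on $\omega$.

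\subsection{On the control-to-state mapping}

Let $\mathscr{D}$ be the set of controls $\xi\in\mathscr{C}$ for which \eqref{state} has a solution in $\mathscr{U}$. In \cite{CKP} the time $T$ is chosen so small that $\mathscr{D}$ contains $\{G\leq0\}$. For necessary conditions it is enough that $\mathscr{D}$ is open, which holds for every $T$.

\begin{proposition}\label{prop-cts}
The set $\mathscr{D}$ is open. For $\xi\in\mathscr{D}$ the solution $u$ is unique, and the mapping $\xi\mapsto u$ is of class $\mathcal{C}^1$ from $\mathscr{D}$ to $\mathscr{U}$. Its derivative in the direction $\zeta$ is the solution $v\in\mathscr{V}$ of $\M v=B\zeta$.
\end{proposition}

\begin{proof}
The difference of two solutions $u^1,u^2$ lies in $\mathscr{V}$ and is annihilated by $\M_A$, where $A_j=\int_0^1F_j'(su^1+(1-s)u^2)\,\d s$. It vanishes by Proposition~\ref{prop-lin}.

Since $F_j'$ is of class $\mathcal{C}^1$, so is $u\mapsto F_j'(u)$ on $\mathcal{C}(\overline Q)$. By (A), the mapping $u\mapsto\dot u-\kappa\Delta u+F_j'(u)\p_ju$ is then of class $\mathcal{C}^1$ from $\mathscr{U}$ to $\mathscr{F}$, with derivative $\M$. By Proposition~\ref{prop-lin}, the inverse function theorem applies to its restriction to the affine space $u+\mathscr{V}$, and gives the other assertions.
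\end{proof}

\section{Optimality conditions}\label{sec-opt}

In this section $(\xi,\eta)\in\mathscr{D}\times\mathscr{G}$, and $u$ is the corresponding state.

\subsection{Linearized and adjoint systems}

\paragraph{Derivative of the state along a vector field.}
The proof rests on the following lemma.

\begin{lemma}\label{lem}
Let $w\in\WW^{2,\infty}(\Omega)$ be any vector field vanishing on $\omega\cup\p\Omega$. Then $z=(w\cdot\nabla)u$ belongs to $\mathscr{W}$, and
\begin{equation}\label{comm}
\M z=R:=-\kappa\left(\Delta w_i\,\p_iu+2\,\p_jw_i\,\p_i\p_ju\right)+\p_jw_i\,\p_i(F_j(u)).
\end{equation}
Consequently $u(\cdot,T)$ is of class $\mathcal{C}^1$ in $\Omega\setminus\overline\omega$.
\end{lemma}

\begin{proof}
The operator $D=w\cdot\nabla$ extends to $g\in\mathscr{F}$, with values in distributions, by $Dg=\p_i(w_ig)-(\divg w)g$. It commutes with $\p_t$. For $g\in\L^p(0,T;\WW^{1,p}(\Omega))$ we have
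\[
\p_j(Dg)=D(\p_jg)+\p_jw_i\,\p_ig ,
\]
by the Leibniz rule for smooth $g$, and by density in general. We apply this to $g=u$, $g=\p_ju$ and $g=F_j(u)$. Since $F_j'(u)z=D(F_j(u))$, we get
\begin{align*}
\Delta z&=D(\Delta u)+\Delta w_i\,\p_iu+2\,\p_jw_i\,\p_i\p_ju,\\
\p_j(F_j'(u)z)&=D(\divg(F(u)))+\p_jw_i\,\p_i(F_j(u)).
\end{align*}
Hence $\M z=D(B\xi)+R$. Both $w$ and $\divg w$ vanish almost everywhere on $\omega$, so that $D(B\xi)=0$. This proves \eqref{comm}.

By (A) we have $z\in\mathcal{C}([0,T];\LL^p(\Omega))$, and $z\in\L^p(0,T;\WW^{1,p}_0(\Omega))$ because $w=0$ on $\p\Omega$. The function $R$ lies in $\mathscr{F}$. So does $\p_j(F_j'(u)z)$, since $\W^{1,p}(\Omega)$ is an algebra. Thus $z\in\mathscr{W}$, and in particular $z(T)$ is continuous. Taking $w=\chi e_i$, with $\chi\in\mathcal{C}_c^\infty(\Omega\setminus\overline\omega)$ and $e_i$ a coordinate vector, we see that $\p_iu(\cdot,T)$ is continuous in $\Omega\setminus\overline\omega$.
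\end{proof}

\paragraph{The adjoint state.}
Let $\delta_{\Gamma[\eta]}$ be the image of $\d\Gamma_0$ under $X$. It is the surface measure of $\Gamma[\eta]$ when $X$ preserves the area of $\Gamma_0$, as is assumed in \cite[section~2.3]{CKP}. We set $q_T=\nabla\phi(u(\cdot,T))\,\delta_{\Gamma[\eta]}$, that is,
\[
\langle q_T,\varphi\rangle=\int_{\Gamma_0}\big(\nabla\phi(u(\cdot,T))\cdot\varphi\big)\circ X\,\d\Gamma_0,
\qquad\varphi\in\mathcal{C}(\overline\Omega;\R^k).
\]
By \eqref{est}, the number $\langle q_T,v(T)\rangle$ is a bounded linear function of the pair $(\M v,v(0))\in\mathscr{F}\times\LL^p(\Omega)$. The Hahn--Banach theorem therefore provides $q\in\LL^{p'}(Q)$ and $q_0\in\LL^{p'}(\Omega)$ such that
\begin{equation}\label{green}
\langle q_T,v(T)\rangle=\int_Qq\cdot\M v\,\d x\,\d t+\int_\Omega q_0\cdot v(0)\,\d x
\qquad\text{for all }v\in\mathscr{W}.
\end{equation}
The test functions $v\in\mathscr{V}$ determine $q$. The smooth, compactly supported functions of $x$ alone then determine $q_0$. For $v\in\mathscr{V}$, identity \eqref{green} is the definition of the solution by transposition of
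\[
-\dot q-\kappa\Delta q-F_j'(u)^T\p_jq=0\ \text{ in }Q,\qquad q=0\ \text{ on }\p\Omega\times(0,T),\qquad q(T)=q_T .
\]
Thus $q$ is the adjoint state of \cite[Definition~1]{CKP}, and $q_0$ is its trace at $t=0$.

\subsection{Gradient of the cost and optimality conditions}

From now on $w=(\p_\eta X)\circ Y$, and $z$ and $R$ are as in Lemma~\ref{lem}.

\begin{proposition}\label{prop-grad}
The partial derivatives of $J$ exist at $(\xi,\eta)$, and they are given by
\begin{align}
J_\xi&=-\alpha\xi+B^\ast q,\label{Jxi}\\
J_\eta&=\langle q_T,(w\cdot\nabla)u(T)\rangle=\int_Qq\cdot R\,\d x\,\d t+\int_\Omega q_0\cdot(w\cdot\nabla)u_0\,\d x.\label{Jeta}
\end{align}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop-cts}, the derivative of the terminal cost in a direction $\zeta\in\mathscr{C}$ is $\langle q_T,v(T)\rangle$, where $v\in\mathscr{V}$ and $\M v=B\zeta$. By \eqref{green} it equals $\int_Qq\cdot B\zeta$, which gives \eqref{Jxi}.

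The function $u(\cdot,T)$ does not depend on $\eta$, and by Lemma~\ref{lem} it is of class $\mathcal{C}^1$ near the compact set $\Gamma[\eta]$. Differentiating under the integral sign, with $\p_\eta X=w\circ X$, we obtain the first equality in \eqref{Jeta}. The second one is \eqref{green} for $v=z$.
\end{proof}

It remains to write this in the notation of \cite{CKP}, which is
\begin{gather*}
\mathcal{H}(u,\xi,q)=-\frac\alpha2|\xi|^2-q\cdot\divg(F(u))+q\cdot B\xi,\\
\tilde u=u\circ X,\qquad\tilde q=(\det\nabla X)\,q\circ X,\qquad
\mathbf{L}[\eta]\tilde v=\big(\Delta(\tilde v\circ Y)\big)\circ X .
\end{gather*}
Here $\xi$ is extended by zero, and $\mathbf{L}_\eta[\eta]$ will denote the derivative of the operator $\mathbf{L}[\eta]$ with respect to $\eta$.

\begin{corollary}\label{cor}
The integral over $Q$ in \eqref{Jeta} equals
\[
\kappa\int_Q\tilde q\cdot\mathbf{L}_\eta[\eta]\tilde u\,\d y\,\d t
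-\int_Q\Big((\divg w)\mathcal{H}(u,\xi,q)+q\cdot\divg\big((\divg w)F(u)-F(u)\nabla w^T\big)\Big)\d x\,\d t .
\]
\end{corollary}

\begin{proof}
By the chain rule $\mathbf{L}[\eta]=\tilde\p_j\tilde\p_j$, where $\tilde\p_j=((\nabla X)^{-1})_{ij}\,\p_i$ satisfies $\tilde\p_j(g\circ X)=(\p_jg)\circ X$. By \eqref{hypX}, the coefficients of $\tilde\p_j$ are of class $\mathcal{C}^1$ in $\eta$, with values in the algebra $\W^{1,\infty}(\Omega)$. From $\p_\eta\nabla X=((\nabla w)\circ X)\nabla X$ we deduce successively
\begin{equation}\label{Leta}
\p_\eta\tilde\p_j=-((\p_jw_i)\circ X)\,\tilde\p_i,
\qquad
\mathbf{L}_\eta[\eta]\tilde u=-\left(\Delta w_i\,\p_iu+2\,\p_jw_i\,\p_i\p_ju\right)\circ X .
\end{equation}
The substitution $x=X(y)$ then identifies the terms containing $\kappa$. For the flux term of $R$, the Leibniz rule gives
\begin{equation}\label{flux}
\p_jw_i\,\p_i(F_j(u))=(\divg w)\divg(F(u))-\divg\big((\divg w)F(u)-F(u)\nabla w^T\big).
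\end{equation}
Finally, $(\divg w)\,q\cdot\divg(F(u))=-(\divg w)\mathcal{H}(u,\xi,q)$, because $\divg w=0$ almost everywhere on $\omega$.
\end{proof}

\begin{theorem}\label{thm}
Under the assumptions of section~\ref{sec-pb}, let $(\xi,\eta)$ be locally optimal for \eqref{pb}. Let $u$ be its state, let $(q,q_0)$ be given by \eqref{green}, and let $w=(\p_\eta X)\circ Y$. Then there exists $\lambda\geq0$ such that
\begin{equation}\label{KKT1}
-\alpha\xi+B^\ast q-\lambda p|\xi|^{p-2}\xi=0,\qquad\lambda G(\xi)=0,
\end{equation}
and we have
\begin{multline}\label{KKT2}
\kappa\int_Q\tilde q\cdot\mathbf{L}_\eta[\eta]\tilde u\,\d y\,\d t
-\int_Q(\divg w)\mathcal{H}(u,\xi,q)\,\d x\,\d t\\
-\int_Qq\cdot\divg\big((\divg w)F(u)-F(u)\nabla w^T\big)\,\d x\,\d t
+\int_\Omega q_0\cdot(w\cdot\nabla)u_0\,\d x=0 .
\end{multline}
\end{theorem}

\begin{proof}
The functions $J(\cdot,\eta)$ and $G$ are of class $\mathcal{C}^1$ on the open set $\mathscr{D}$. If $G(\xi)=0$, then $G'(\xi)\xi=pc>0$, so that the constraint is qualified. The Lagrange multiplier rule and \eqref{Jxi} give \eqref{KKT1}. Since $\mathscr{G}$ is open, $J_\eta=0$. By \eqref{Jeta} and Corollary~\ref{cor}, this is \eqref{KKT2}.
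\end{proof}

\begin{remark}
By \eqref{Jeta}, condition \eqref{KKT2} is equivalent to the surface condition $\langle q_T,(w\cdot\nabla)u(T)\rangle=0$, which requires neither solving the adjoint system nor knowing $X$ outside $\Gamma_0$. When $d=1$ and $\Gamma[\eta]=\{\eta\}$, it says that $\eta$ is a critical point of $\phi(u(\cdot,T))$.
\end{remark}

\section{On the form of the optimality conditions}\label{sec-disc}

In \cite[Theorem~2]{CKP} the third integral of \eqref{KKT2} has a plus sign, and the fourth is absent. The sign is lost when the Hamiltonian is differentiated, in Step~2 of the proof of \cite[Proposition~4]{CKP}. The fourth integral is lost because the sensitivity system \cite[(23)]{CKP} starts from zero, whereas $\p_\eta(u_0\circ X)=((w\cdot\nabla)u_0)\circ X$. It does vanish when $u_0\circ X$ is independent of $\eta$, for instance when $u_0$ is constant on $\mathcal{S}$.

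\subsection{Both corrections are necessary}

Take $d=2$, $k=1$, $\phi(u)=u$ and $F(u)=(bu,0)$ with $b\in\R$. Let $\Gamma_0$ be a segment of the line $\{x_2=0\}$. Choose $\chi\in\mathcal{C}_c^\infty(\mathcal{S})$ with $\chi\geq0$ and $\chi=1$ near $\Gamma_0$, and let $X[\eta]$ be the flow of $w=(0,x_2\chi)$. As $X=\Id$ outside the support of $\chi$, the Jacobian condition of \cite{CKP} also holds if this support is taken inside their set $\mathcal{S}_0$.

The flow fixes every point of $\Gamma_0$, so that $J$ is independent of $\eta$. The state equation is linear, so that $J$ is concave and continuous in $\xi$. Hence there is an optimal pair $(\xi,0)$ for all $T$ and $c$, and it satisfies \eqref{KKT2}. The adjoint state does not depend on $\xi$. We denote by $S(t)$ the Dirichlet semigroup of $\kappa\Delta-b\p_1$, which is strongly continuous on $\mathcal{C}_0(\Omega)$.

\paragraph{The initial term.}
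Let $b=0$, and let $u_0\in\mathcal{C}_c^\infty(\Omega)$ equal $x_2^2$ near the support of $\chi$. The third integral of \eqref{KKT2} is zero. By \eqref{green} and the strong maximum principle, the fourth one equals
\[
\int_{\Gamma_0}S(T)(2x_2^2\chi)\,\d\Gamma_0>0 .
\]
Thus \eqref{KKT2} fails if this term is omitted.

\paragraph{The sign.}
Let $b=1$, and let $u_0\in\mathcal{C}_c^\infty(\Omega)$ equal $x_1$ near the support of $\chi$. Then $u_0\circ X=u_0$, and the fourth integral is zero. By \eqref{flux} and \eqref{green}, the third integral is
\[
I=\int_Qq\,g\,\d x\,\d t=\int_0^T\!\!\int_{\Gamma_0}S(T-t)g(t)\,\d\Gamma_0\,\d t,
\qquad g=\p_2w_2\,\p_1u-\p_1w_2\,\p_2u .
\]
First evaluate $I$ at the uncontrolled state $u(t)=S(t)u_0$, which is smooth up to $t=0$. Then $g(0)=1$ on $\Gamma_0$, so that $I=T|\Gamma_0|+o(T)$ as $T\to0$. Fix $T$ for which this number is positive. As $c\to0$ the optimal state tends to the uncontrolled one in $\mathscr{U}$. Hence $I>0$ at the optimum when $c$ is small. With the opposite sign, the left-hand side of \eqref{KKT2} would be $2I\neq0$.

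\subsection{Initial datum prescribed in the reference configuration}

One may also read \cite{CKP} as prescribing $\tilde u(0)$ rather than $u(0)$. This is a different problem, in which $u$ depends on $\eta$. For completeness we treat it too. We borrow from \cite{CKP} the idea of applying the implicit function theorem to the transformed equation; no new calculation is needed.

\begin{proposition}
Let $\tilde u_0\in\mathscr{U}_0$, and replace $u_0$ by $\tilde u_0\circ Y[\eta]$ in \eqref{pb}. Then Theorem~\ref{thm} holds with the fourth integral of \eqref{KKT2} deleted.
\end{proposition}

\begin{proof}
The proof of \eqref{KKT1} is unchanged, since $\eta$ is fixed in it. Composition with $X$ is an automorphism of $\mathscr{U}$, $\mathscr{V}$ and $\mathscr{F}$, and it leaves $B\xi$ invariant. The state equation therefore reads
\[
e(\tilde u,\eta):=\dot{\tilde u}-\kappa\,\tilde\p_j\tilde\p_j\tilde u+F_j'(\tilde u)\tilde\p_j\tilde u=B\xi,\qquad\tilde u(0)=\tilde u_0 .
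\]
The mapping $e:\mathscr{U}\times\mathscr{G}\to\mathscr{F}$ is of class $\mathcal{C}^1$, by the regularity noted in the proofs of Proposition~\ref{prop-cts} and Corollary~\ref{cor}. Its derivative in $\tilde u$ sends $v\circ X$ to $(\M v)\circ X$, and $e_\eta=-R\circ X$ by \eqref{Leta}. By the implicit function theorem the state exists for nearby parameters, and $\p_\eta\tilde u=v\circ X$, where $v\in\mathscr{V}$ solves $\M v=R$. Hence $0=J_\eta=\langle q_T,v(T)\rangle=\int_Qq\cdot R$, and Corollary~\ref{cor} gives the result.
\end{proof}

\section{Conclusion}\label{sec-conc}

When the hypersurface stays away from the control region, the terminal state is differentiable where it is observed. The optimality condition for the geometric parameter then follows from the chain rule, and its Hamiltonian form is the commutation identity \eqref{comm} tested with the adjoint state. The separation from $\omega$ and the positivity of $\kappa$, which are standing assumptions for \cite[Theorem~2]{CKP}, are both used in Lemma~\ref{lem}. Overlapping regions, the inviscid limit and the Shallow-Water computations of \cite{CKP} are not addressed here.

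\appendix

\section{On the linearized system}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop-lin}]
Since $\W^{1,p}(\Omega)$ is an algebra, the operator $v\mapsto\p_j(A_jv)$ is bounded from $\L^p(0,T;\WW^{1,p}(\Omega))$ to $\mathscr{F}$. Thus $\M_A$ maps $\mathscr{W}$ into $\mathscr{F}$. By (A) and (B), $\M_A:\mathscr{V}\to\mathscr{F}$ is a compact perturbation of an isomorphism.

Let $v\in\mathscr{W}$ and $f=\M_Av$. As $tv\in\mathscr{V}$, the function $v$ is a strong solution for $t>0$, and we may test the equation with $|v|^{p-2}v$. The matrices $A_j$ are bounded, so that
\[
\frac1p\frac{\d}{\d t}\int_\Omega|v|^p+\kappa\int_\Omega|v|^{p-2}|\nabla v|^2
\leq C\int_\Omega|v|^{p-1}|\nabla v|+\int_\Omega|f|\,|v|^{p-1}.
\]
Young's inequality gives $\frac{\d}{\d t}\int_\Omega|v|^p\leq C\int_\Omega(|v|^p+|f|^p)$. By Gronwall's lemma and the continuity of $v$ in $\LL^p(\Omega)$ at $t=0$,
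\begin{equation}\label{energy}
\|v\|_{\mathscr{F}}\leq C\left(\|f\|_{\mathscr{F}}+\|v(0)\|_{\LL^p(\Omega)}\right).
\end{equation}
In particular $\M_A$ is injective on $\mathscr{V}$, and it is an isomorphism by the Fredholm alternative. Finally $\M_A(tv)=v+tf$, and therefore
\[
T\|v(T)\|_{\mathcal{C}(\overline\Omega)}\leq C\|tv\|_{\mathscr{U}}\leq C\|v+tf\|_{\mathscr{F}} .
\]
Together with \eqref{energy}, this proves \eqref{est}.
\end{proof}

\end{document}
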